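# How Far Is the Load-Following Test from Multi-stage Safety? The Exact Factor on a Single Bus for Every Common Up/Down Ramp Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—For one slow and one infinitely fast generator on a single bus, Zhao et al. showed that a simple "load-following test" decides whether some causal dispatch algorithm can serve every demand sequence in an uncertainty set. We ask how much this test certifies for an arbitrary number of ramp-limited generators on a single bus, with time-invariant limits. Exact verification is coNP-hard already for two such generators. Nonetheless, when all generators have the same ratio $r$ of up-ramping to down-ramping rate, we determine the exact worst-case factor $\alpha(r)$ by which the test overestimates the demand variation that can be served. The factor is given by a truncated beta integral, and it applies to every fleet size, horizon and uncertainty set. It equals $3.0638\ldots$ at $r=1$ and grows like $r/\ln r$. We attain it causally, using explicit subsets of the safe dispatch sets built from submodular functions. For fleets with different ratios, the worst-case ramping factor is $\Theta(r/\ln r)$ if the ratios lie in $[1,r]$, and $\Theta(r)$ if they lie in $[1/r,r]$.**

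## I. INTRODUCTION

A grid operator commits generators before the renewable supply is known, and then dispatches them while that supply is revealed slot by slot. Because generators ramp slowly, a dispatch that is feasible now may leave no feasible dispatch later. Thus, the operator needs a test, at the commitment stage, for whether some *causal* algorithm can serve every net-demand sequence in a given uncertainty set. Checking the sequences one at a time is not enough [1][2].

Zhao, Lin, Aliprantis, Villegas and Chen [1] formulated this problem through *safe dispatch sets*. They solved it exactly for a single bus with one slow generator and one generator that has no ramping limit. The key is their *load-following condition*: whenever two demand sequences share a history, the generators must be able to cover the spread between them from a common operating point. For larger systems, [1] and its extension [3] split the demand among virtual slow/fast pairs, and [4] develops a related approach for storage. To our knowledge, no bound is known on how conservative these methods are.

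However, the load-following condition itself makes sense for any number of generators. One simply adds up the spread that each generator can cover. The resulting test is necessary for safety and is easy to evaluate. In this paper, we study how far it is from being sufficient on a single bus.

The answer is governed by a parameter that plays no role in the slow/fast case, namely the ratio $r$ between up-ramping and down-ramping rates. Our contributions are as follows.

- For fleets with a common ratio $r$, we find the exact worst-case factor $\alpha(r)$ (Sec. III). If an uncertainty set passes the test, then the same set shrunk by $\alpha(r)$ about a fixed operating level can be served causally. No smaller factor works for all such fleets.
- We construct subsets of the safe dispatch sets that attain this factor (Sec. IV). They are linear images of base polytopes, and the operator may run economic dispatch inside them.
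- We find the order of the factor when the ratios differ. We also show that exact verification is coNP-hard for two ramp-limited generators.

The closest earlier mathematics that we know concerns $r=1$. A causal algorithm splits a function on the tree of demand histories into bounded Lipschitz functions. Such splittings are the subject of the $K$-divisibility theorem of Brudnyi and Krugljak [5]. The published bounds on its constant that we know are $3+2\sqrt2\approx5.83$ from above [6], and Podogova's $1.52$ from below for functions on an interval (see [7]). After the ramping rates are symmetrized, that theory gives a factor $O(r)$, which is not the right order for a common ratio. Our proofs do not use it.

In the power-systems literature, Zhang et al. [8] screen a given dispatch state by comparing aggregate ramping capability with a ramping requirement, and note that such a screen does not guarantee feasibility. Li et al. [9] compare causal with clairvoyant procurement. Submodular functions have been used to aggregate flexible loads [10]. There the ground set consists of time slots, whereas ours consists of generators.

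## II. System Model

We consider one bus, $T$ time slots, and generators $g\in[n]=\{1,\dots,n\}$.

*Uncertainty:* The net-demand sequence $D(1{:}T)$ lies in a known nonempty set $\mathcal D\subset\mathbb R^T$. Our safety guarantees hold for every such set. Our computational claims and our lower bounds use the sets of [1], which are defined by

$$D^{\min}(t)\le D(t)\le D^{\max}(t),\tag{1}$$

$$\Delta^{\rm down}(t_1,t_2)\le D(t_1)-D(t_2)\le\Delta^{\rm up}(t_1,t_2).\tag{2}$$

*Supply:* Generator $g$ has a power range of length $C_g>0$ and ramping rates $R_g^{\rm up},R_g^{\rm down}>0$. A dispatch must satisfy, at all times,

$$\begin{gathered}P_g^{\min}\le P_g(t)\le P_g^{\min}+C_g,\qquad \sum_gP_g(t)=D(t),\\ -R_g^{\rm down}\le P_g(t+1)-P_g(t)\le R_g^{\rm up}.\end{gathered}\tag{3}$$

As in [1], the initial dispatch $\mathbf P(1)$ is chosen freely after $D(1)$ is seen.

### A. Safety and the Load-Following Test

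*Definition 1:* A dispatch algorithm is *causal* if $\mathbf P(t)$ depends only on $D(1{:}t)$. A fleet is *safe* for $\mathcal D$ if some causal algorithm satisfies (3) for every sequence in $\mathcal D$. The *safe dispatch set* $\mathcal F(D(1{:}t))$ consists of the feasible $\mathbf P(t)$ from which some causal algorithm can satisfy (3) on every continuation of $D(1{:}t)$ in $\mathcal D$.

*Definition 2:* A fleet *passes the load-following test* for $\mathcal D$ if two conditions hold. First, for all $D\in\mathcal D$ and all $t$,

$$\sum_gP_g^{\min}\le D(t)\le\sum_g(P_g^{\min}+C_g).\tag{4}$$

Second, for all $1\le t_0\le\min\{t_1,t_2\}$ and all $D,D'\in\mathcal D$ with $D(1{:}t_0)=D'(1{:}t_0)$,

$$D(t_1)-D'(t_2)\le\sum_g\min\big\{C_g,\ R_g^{\rm up}(t_1-t_0)+R_g^{\rm down}(t_2-t_0)\big\}.\tag{5}$$

For sets of the form (1)-(2), the test amounts to $O(T^3)$ linear programs. For a slow/fast pair with constant parameters, it reduces to the conditions of [1, Theorem 11] and is exact.

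*Lemma 3:* Every safe fleet passes the test.

*Proof:* Condition (4) follows from (3). A causal algorithm makes the same decision at time $t_0$ on $D$ and on $D'$. Hence $P_g(t_1)-P'_g(t_2)$ is at most the $g$-th term of (5). Summing over $g$ gives (5). ■

### B. A Motivating Example with Two Slow Generators

Consider two generators with ranges $[0,10]$ and $[0,2]$, each able to ramp by $\pm1$ per slot. Let $\mathcal D$ contain only the sequence $(0,2,4,2,4,6)$. The demand changes by at most $h+\min\{2,h\}$ over any $h$ slots, so the test is passed. However, every step forces both generators to move at full speed. The second generator must therefore rise by 3 in total, which exceeds its range.

One may hope to repair the test by adding a few more conditions. The next result shows that no efficient exact repair exists unless P = NP.

*Proposition 4:* Deciding safety for sets of the form (1)-(2) is coNP-hard, even for two generators with ramping limits $\pm2$ and $\pm1$.

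*Proof:* See Appendix A. ■

## III. The Exact Factor

*Definition 5:* An *$(\alpha',\beta')$-enlargement* of a fleet multiplies all ramping rates by $\alpha'$, and replaces the range of each generator $g$ by an interval of length at most $\beta'C_g$.

We say that a fleet has *common ratio* $r$ if $R_g^{\rm up}/R_g^{\rm down}=r$ for all $g$. In this case we write

$$p=\frac r{1+r},\quad q=\frac1{1+r},\quad R_g^{\rm up}=pR_g,\quad R_g^{\rm down}=qR_g.\tag{6}$$

Note that $R_g$ is the *sum* of the two ramping rates. For $0<k\le p^qq^p$, define $0<a_-\le a_+<1$ by

$$\frac{a_-}{1-a_-}=\Big(\frac kq\Big)^{1/q},\qquad\frac{a_+}{1-a_+}=\Big(\frac pk\Big)^{1/p}.\tag{7}$$

The factor $\alpha=\alpha(r)$ is given by

$$\frac1{\alpha(r)}=\max_kJ(k),\qquad J(k)=k\int_{a_-}^{a_+}a^{p-1}(1-a)^{q-1}\,da.\tag{8}$$

The function $J$ is positive inside its interval and tends to zero at both ends. Differentiation gives $kJ'(k)=J(k)-(1-a_+)-a_-$. From now on we fix a maximizer $k$, so that

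$$\alpha\,(1-a_++a_-)=1.\tag{9}$$

*Theorem 6:* For every $r>0$ there are constants $\beta_-\ge0$ and $\beta_+\ge1$, with $1<\beta:=\beta_-+\beta_+\le\alpha(r)$, such that the following holds. Suppose that a fleet with common ratio $r$ passes the test for $\mathcal D$. Then it becomes safe for $\mathcal D$ once its ramping rates are multiplied by $\alpha(r)$ and its ranges are replaced by $[P_g^{\min}-\beta_-C_g,\ P_g^{\min}+\beta_+C_g]$.

*Proof:* See Section IV. ■

*Theorem 7:* Let $r>0$, $0<\alpha'<\alpha(r)$ and $0<\beta'<\infty$. There exist a fleet with common ratio $r$ and a set $\mathcal D$ of the form (1)-(2) such that the test is passed, but no $(\alpha',\beta')$-enlargement is safe for $\mathcal D$. The bounds in (1) can be taken constant, and those in (2) can be taken to depend only on $t_1-t_2$.

*Proof:* See Appendix D. ■

*Proposition 8:* We have $\alpha(r)=\alpha(1/r)$, and $\alpha(r)=(1+o(1))\,r/\ln r$ as $r\to\infty$. Further, $\alpha(1)=1/(1-\sin d)=3.0638\ldots$, where $d$ solves $\cos d=d$.

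*Proof:* See Appendix B. ■

The enlarged fleet is only a device for the analysis. The next corollary restates both theorems for the physical fleet. Let $\theta=\beta_-/(\beta-1)\in[0,1]$, $c_g=P_g^{\min}+\theta C_g$, and $c=\sum_gc_g$. (For $r=1$, $c_g$ is the midpoint of the range; see Remark 2.) Let $\mathcal D_\lambda=\{c+\lambda(D-c):D\in\mathcal D\}$.

*Corollary 9:* If a fleet with common ratio $r$ passes the test for $\mathcal D$, then the same fleet is safe for $\mathcal D_{1/\alpha(r)}$. The statement is false if $1/\alpha(r)$ is replaced by any larger number.

*Proof:* The ranges in Theorem 6 are the original ranges stretched by $\beta\le\alpha$ about $c_g$. Hence, if $\mathbf P$ is a dispatch of the enlarged fleet for $D$, then $c_g+(P_g-c_g)/\alpha$ is a dispatch of the original fleet for $c+(D-c)/\alpha$. This map preserves causality. Conversely, inverting such a map turns safety for $\mathcal D_\lambda$ into safety of a $(1/\lambda,1/\lambda)$-enlargement for $\mathcal D$. Theorem 7 then gives the second claim. ■

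*Remark 1:* The instance in Theorem 7 cannot be served even with full knowledge of the future. Thus, although causality matters for individual instances, it does not increase the worst-case factor of this test.

We next allow the ratios to differ. Define the *ramping factor* of a class of fleets as the infimum of all $\alpha'$ with the following property: for some finite $\beta'$, whenever a fleet in the class passes the test, it has a safe $(\alpha',\beta')$-enlargement.

*Corollary 10:* Let $r\ge1$. For fleets with all ratios $R_g^{\rm up}/R_g^{\rm down}$ in $[1,r]$, the ramping factor lies between $\alpha(r)$ and $\sqrt r\,\alpha(\sqrt r)$, and is thus $\Theta(r/\ln r)$ as $r\to\infty$. For fleets with all ratios in $[1/r,r]$, it lies between $(r+1)/2$ and $\alpha(1)\,r$.

*Proof:* Increasing a ramping rate preserves (5). In the first class, we can make every ratio equal to $\sqrt r$ by increasing one rate of each generator by a factor of at most $\sqrt r$. In the second class, we can make every ratio equal to 1 at the cost of a factor of at most $r$. Theorem 6 then gives both upper bounds, and Theorem 7 gives the first lower bound.

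For the second lower bound, take two generators with range $[0,r]$ and (up, down) rates $(r,1)$ and $(1,r)$. Let $\mathcal D$ contain only the sequence $0,r+1,0,r+1,\dots$, which passes the test. In an $(\alpha',\beta')$-enlargement, the first generator rises by at least $r+1-\alpha'$ in each upward step and falls by at most $\alpha'$ in each downward step. If $\alpha'<(r+1)/2$, it leaves its range when $T$ is large. ■

## IV. Explicit Subsets of the Safe Dispatch Sets

In this section, we prove Theorem 6. After a shift, we may assume that $P_g^{\min}=0$. We number the generators from slow to fast, i.e., $C_1/R_1\ge\dots\ge C_n/R_n$. We write $S_g=R_1+\dots+R_g$, $S_0=0$, and $x(A)=\sum_{g\in A}x_g$ for a vector $x$ and a set $A\subseteq[n]$. We also write

$$\langle x\rangle=p\max\{x,0\}+q\max\{-x,0\}.$$

We first cut the demand causally into $n$ layers. We then specify how much of each layer any *set* of virtual generators may carry. Finally, we map the virtual generators to the real ones.

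### A. Causal Demand Layers

Fix a history $D(1{:}t)$. For $t_0\le t$ and $t_0\le t_1\le T$, let $\bar D(t_0,t_1)$ be the supremum of $D'(t_1)$ over all $D'\in\mathcal D$ with $D'(1{:}t_0)=D(1{:}t_0)$. For $0\le g\le n$, define

$$u_g(t)=\max\Big\{0,\ \max_{t_0,t_1}\Big[\bar D(t_0,t_1)-\sum_{j>g}C_j-\sum_{j\le g}\min\{C_j,R_jh\}\Big]\Big\},\tag{10}$$

where $h=p(t_1-t_0)+q(t-t_0)$. Let $w_g(t)=u_g(t)-u_{g-1}(t)$.

Intuitively, $u_g(t)$ is a lower bound on the total output of the $g$ slowest generators. It is a McShane-type envelope that extends the quantity $\gamma^{\min}$ in [1, (20)]. Unlike $\gamma^{\min}$, it also remembers scenarios that have already been ruled out, which keeps it from dropping abruptly.

*Lemma 11:* If the test is passed, then $u_0(t)=0$, $u_n(t)=D(t)$, $0\le w_g(t)\le C_g$, and

$$-qS_g\le u_g(t+1)-u_g(t)\le pS_g.\tag{11}$$

*Proof:* Condition (4) gives $u_0(t)=0$. For $g=n$, every bracket in (10) is at most $D(t)$ by (5), and the bracket with $t_0=t_1=t$ equals $D(t)\ge0$. Passing from $g-1$ to $g$ increases each bracket by $C_g-\min\{C_g,R_gh\}\in[0,C_g]$, which gives the bounds on $w_g$.

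Now pass from $t$ to $t+1$. In each bracket with $t_0\le t$, $h$ increases by $q$, so the bracket decreases by an amount in $[0,qS_g]$. Each new bracket, with indices $(t+1,t_1)$, exceeds the time-$t$ bracket with indices $(t,t_1)$ by at most $pS_g$. Indeed, $\bar D(t+1,t_1)\le\bar D(t,t_1)$, and $h$ is smaller by $p$. These two facts give (11). ■

### B. Sharing the Layers

We cannot simply give layer $g$ to generator $g$, because the layer may move at a speed of order $S_g$ rather than $R_g$. Instead, we associate with a set $A$ the share $\ell(a_g(A))$ of layer $g$, where

$$a_g(A)=R(A\cap[g])/S_g.$$

To define $\ell$, let $I=[a_-,a_+]$ and

$$\Psi(a)=\alpha\min\{qa,\ ka^p(1-a)^q,\ p(1-a)\},\qquad \ell(a)=\int_{[0,a]\cap I}\frac{\Psi(x)\,dx}{x(1-x)}.\tag{12}$$

By (7), the three terms attain the minimum on $[0,a_-]$, $I$ and $[a_+,1]$, respectively. By (8), $\ell$ increases from $\ell(0)=0$ to $\ell(1)=1$. On $I$, direct differentiation gives $\Psi=a(1-a)\ell'$ and $\Psi'=(p-a)\ell'$. Hence, for $b\in\{0,1\}$,

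$$\Psi+(b-a)\Psi'=(b-q)(b-a)\ell'=\langle b-a\rangle\,\ell'\quad\text{on }I.\tag{13}$$

The next lemma is the key estimate. It charges the changes in the share of a set, from one layer to the next, to the ramping capability of that set or of its complement.

*Lemma 12:* Fix $A\subseteq[n]$ and $\xi\in\{0,1\}$. Let $\ell_g=\ell(a_g(A))$ for $g\le n$, and let $\ell_{n+1}=\xi$. Then

$$\sum_{g=1}^nS_g\langle\ell_{g+1}-\ell_g\rangle\le\begin{cases}\alpha qR(A),&\xi=0,\\ \alpha pR([n]\setminus A),&\xi=1.\end{cases}\tag{14}$$

*Proof:* For $s\in(S_{g-1},S_g]$, let $b(s)=1$ if $g\in A$ and $b(s)=0$ otherwise. Let $a(s)=s^{-1}\int_0^sb$. Then $a(S_g)=a_g(A)$ and $sa'(s)=b-a$. We claim that, almost everywhere,

$$s\Big\langle\frac d{ds}\ell(a(s))\Big\rangle\le\frac d{ds}\big[s\Psi(a(s))\big].$$

When $a(s)$ is inside $I$, this holds with equality by (13). Outside $I$, the left side is zero, while the right side is $\alpha qb$ or $\alpha p(1-b)$. The endpoints of $I$ are visited only finitely often. Integrating over $[S_1,S_n]$, and using the sublinearity of $\langle\cdot\rangle$ and $\Psi\ge0$, we obtain

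$$\sum_{g<n}S_g\langle\ell_{g+1}-\ell_g\rangle\le S_n\Psi(a_n(A)).$$

It remains to add the term $g=n$. For this it suffices to show that, on $[0,1]$,

$$\Psi+q\ell\le\alpha qa,\qquad\Psi+p(1-\ell)\le\alpha p(1-a).$$

The first inequality is an equality on $[0,a_-]$. Its left side has derivative $(1-a)\ell'=\Psi/a\le\alpha q$ on $I$, and a negative derivative on $[a_+,1]$. The second inequality is an equality on $[a_+,1]$. Its left side has derivative $-a\ell'=-\Psi/(1-a)\ge-\alpha p$ on $I$, and a positive derivative on $[0,a_-]$. Both inequalities follow. ■

### C. From Shares to Polytopes

Since $\ell$ is nonlinear, the shares of different sets need not come from any single dispatch. We therefore add a slack that makes them consistent. The slack does not depend on the history, and so it consumes no ramping capability.

Let $V(a)$ be the total upward variation of $\ell'$ on $[0,a]$, including its jump at $a_-$. Define

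$$\beta=V(1),\quad\beta_+=\int_0^1V,\quad\beta_-=\beta-\beta_+,\quad\psi(a)=\beta_+a-\int_0^aV.\tag{15}$$

*Lemma 13:* Both $\psi$ and $\ell+\psi$ are concave, with slope $\beta_+$ at 0 and slope $-\beta_-$ at 1. Further, $\psi(0)=\psi(1)=0$, $\beta_-\ge0$, $\beta_+\ge1$, and $1<\beta\le\alpha$.

*Proof:* The functions $V$ and $V-\ell'$ are nonnegative and nondecreasing, and $\ell'$ vanishes near 0 and 1. Also, $\int_0^1\ell'=1$, so that $\beta\ge\sup\ell'>1$. This proves everything except $\beta\le\alpha$.

On $I$, $\ell'$ is log-convex, so $\beta=\ell'(a_-)+\ell'(a_+)-\min_I\ell'$, with values taken from inside $I$. Write $\ell'=\Psi/a+\Psi/(1-a)$. On $I$ the first term decreases and the second increases. Thus $\min_I\ell'\ge\Psi(a_+)/a_++\Psi(a_-)/(1-a_-)$, and

$$\beta\le\frac{\Psi(a_-)}{a_-}+\frac{\Psi(a_+)}{1-a_+}=\alpha q+\alpha p=\alpha.\qquad■$$

*Remark 2:* For $r=1$ we have $\ell'(a)=\ell'(1-a)$. Hence $V(a)-\ell'(a)=\beta-V(1-a)$ almost everywhere. Integration gives $\beta_-=\beta_+-1$, i.e., $\theta=1/2$.

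We now define, for each history $D(1{:}t)$,

$$\rho_t(A)=\sum_{j=1}^n\big[w_j(t)\,\ell(a_j(A))+C_j\,\psi(a_j(A))\big],\tag{16}$$

$$\mathcal K_t=\{Q\in\mathbb R^n:\ Q([n])=D(t),\ Q(A)\le\rho_t(A)\text{ for all }A\subseteq[n]\}.\tag{17}$$

We view $Q_g$ as the output of a virtual generator, and we let $C'_g=R_g\sum_{j\ge g}C_j/S_j$.

*Lemma 14:* The function $\rho_t$ is submodular and $\mathcal K_t\ne\emptyset$. Every $Q\in\mathcal K_t$ satisfies $-\beta_-C'_g\le Q_g\le\beta_+C'_g$.

*Proof:* Let $F_j=w_j\ell+C_j\psi=w_j(\ell+\psi)+(C_j-w_j)\psi$. By Lemmas 11 and 13, $F_j$ is concave, $F_j(0)=0$, $F_j(1)=w_j$, and its slopes at 0 and 1 are $\beta_+C_j$ and $-\beta_-C_j$. A concave function of a nonnegative additive set function is submodular. Thus $\rho_t$ is submodular, with $\rho_t(\emptyset)=0$ and $\rho_t([n])=D(t)$. The set $\mathcal K_t$ is its base polytope, which contains the greedy point $Q_g=\rho_t([g])-\rho_t([g-1])$ [11]. Finally, by concavity,

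$$Q_g\le\rho_t(\{g\})=\sum_{j\ge g}F_j(R_g/S_j)\le\beta_+C'_g,$$

$$Q_g\ge D(t)-\rho_t([n]\setminus\{g\})=\sum_{j\ge g}\big[F_j(1)-F_j(1-R_g/S_j)\big]\ge-\beta_-C'_g.\qquad■$$

The next lemma provides causality: *every* point of $\mathcal K_t$ can respond to *every* next demand. Its proof combines Lemma 12 with the standard argument for intersecting a base polytope with a box [11].

*Lemma 15:* For every $Q\in\mathcal K_t$ and every admissible $D(t+1)$, there exists $Q'\in\mathcal K_{t+1}$ with $-\alpha qR_g\le Q'_g-Q_g\le\alpha pR_g$ for all $g$.

*Proof:* Let $\delta_g=u_g(t+1)-u_g(t)$, so that $\delta_0=0$ and $\delta_n=D(t+1)-D(t)$. In the notation of Lemma 12, summation by parts and (11) give

$$\rho_{t+1}(A)-\rho_t(A)-\xi\delta_n=-\sum_{g=1}^n\delta_g(\ell_{g+1}-\ell_g)\ge-\sum_{g=1}^nS_g\langle\ell_{g+1}-\ell_g\rangle.$$

We apply (14) with $\xi=0$ and with $\xi=1$, and use $Q(A)\le\rho_t(A)$. With $A^c=[n]\setminus A$, this gives, for every $A$,

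$$Q(A)-\alpha qR(A)\le\rho_{t+1}(A),\tag{18}$$

$$\rho_{t+1}(A)+Q(A^c)+\alpha pR(A^c)\ge D(t+1).\tag{19}$$

Start from $Q'=Q-\alpha qR$. By (18), it satisfies all the constraints $Q'(A)\le\rho_{t+1}(A)$. For $g=1,\dots,n$ in turn, raise $Q'_g$ until either it reaches $Q_g+\alpha pR_g$, or a constraint containing $g$ is tight. Let $A$ be the union of all tight sets at the end. By submodularity, $A$ is tight. Every coordinate outside $A$ is at its upper bound, so (19) gives $Q'([n])\ge D(t+1)$. The constraint for $[n]$ gives the reverse inequality. ■

### D. Mapping to the Real Generators

The virtual ranges are proportional to $C'_g$ rather than $C_g$. A fixed matrix of splitting factors corrects this. Its existence is a weighted form of the Hardy–Littlewood–Pólya majorization theorem.

*Lemma 16:* There is a nonnegative $n\times n$ matrix $\eta$, whose columns each sum to 1, such that $\eta R=R$ and $\eta C'=C$.

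*Proof:* See Appendix C. ■

*Proof of Theorem 6:* Choose $Q(1)\in\mathcal K_1$, obtain each later $Q(t)$ from Lemma 15, and dispatch $\mathbf P(t)=\eta Q(t)$. This algorithm is causal. Since the columns of $\eta$ sum to 1, it balances the demand. Since $\eta R=R$, it obeys the ramping limits multiplied by $\alpha$. Since $\eta C'=C$, Lemma 14 gives $-\beta_-C_g\le P_g(t)\le\beta_+C_g$. Lemma 13 gives the stated properties of $\beta_\pm$. ■

The same argument can start from any point of $\mathcal K_t$. Hence $\eta\mathcal K_t\subseteq\mathcal F(D(1{:}t))$ for the enlarged fleet. Following the use of safe subsets in [1, Sec. IV-B4], the operator can therefore run the following algorithm, which never becomes infeasible.

**Algorithm 1:** Economic dispatch within $\eta\mathcal K_t$

1. At time 1, choose a cheapest point of $\eta\mathcal K_1$.
2. At time $t>1$, update (10), and choose a cheapest point of $\eta\mathcal K_t$ that the enlarged fleet can reach from $\mathbf P(t-1)$.

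The affine map in the proof of Corollary 9 turns this into an algorithm for the physical fleet and the set $\mathcal D_{1/\alpha}$.

*Remark 3:* For sets of the form (1)-(2), each slot requires at most $T$ new linear programs to evaluate (10). The matrix $\eta$ is found once, by a linear program. The point $Q'$ of Lemma 15 is found by $n$ submodular minimizations. Each takes polynomially many arithmetic operations and evaluations of $\ell$ and $\psi$ [12]. For convex costs, each step of Algorithm 1 is a convex program in $Q$, with submodular minimization as a separation oracle for (17).

## V. CONCLUSION

We have determined how much the load-following test certifies on a single bus with time-invariant generator limits. For a common ramp ratio $r$, its worst-case error is exactly $\alpha(r)$, and explicit subsets of the safe dispatch sets attain this factor causally. The error is bounded uniformly in the number of generators, but it is unbounded in the asymmetry of the ramping rates. These are worst-case statements. The instances that approach $\alpha(r)$ use many widely separated time scales, and we have not measured the gap on practical fleets. We leave open whether the factor $\alpha(r)$ can be attained causally with no enlargement of the ranges, what the exact factor is for different ratios, and how transmission limits change the answer.

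## Appendix A
## Proof of Proposition 4

Given a graph and an integer $K\ge0$, it is coNP-hard to decide whether every cut has at most $K$ edges. Introduce a variable $x_v\in[0,1]$ for each vertex. Form a sequence $E(1{:}T)$ as follows. Start with $-1,0$. For each of the two orientations $(u,v)$ of each edge, append $x_u,\ x_v-1,\ -1,\ 0$. Finally, append $1$.

Let $\mathcal D$ consist of the sequences $D(t)=E(t)+2t+K+2$. This set has the form (1)-(2), where (2) is used to equate the copies of each variable. Generator 1 has ramping limit $\pm2$ and range $[0,2T+K+3]$. Generator 2 has ramping limit $\pm1$ and range $[0,K+2]$. The range of generator 1 is respected whenever that of generator 2 is.

The increments $e_t=E(t+1)-E(t)$ lie in $[-2,1]$. Hence the two ramping limits together are equivalent to

$$\max\{e_t,-1\}\le P_2(t+1)-P_2(t)\le1.$$

Let $y(t)=\sum_{s<t}\max\{e_s,-1\}$. The summand differs from $e_s$ only at a step from $x_u$ to $x_v-1$, where it is larger by $\max\{x_u-x_v,0\}$. Since $E(1)=-1\le E(t)\le1=E(T)$, we have

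$$0\le y(t)\le y(T)=2+\sum_{\text{edges }uv}|x_u-x_v|.$$

Every dispatch has $P_2(T)-P_2(1)\ge y(T)$, and the dispatch $P_2=y$ is causal. Thus the fleet is safe if and only if $\sum_{uv}|x_u-x_v|\le K$ for all $x$. By convexity, the maximum of this sum is the size of a maximum cut. ∎

## Appendix B
## Proof of Proposition 8

The symmetry follows from the substitution $a\mapsto1-a$ in (8).

For $r=1$, write $a_\pm=(1\pm\sin x)/2$ with $0<x<\pi/2$. Then $k=(1-\sin x)/(2\cos x)$ and $J=2xk$. Equation (9) reads $J=1-\sin x$, which gives $x=\cos x$ and the stated value.

Now let $r\to\infty$, so that $q\sim1/r$. With $z=a/(1-a)$,

$$J(k)=k\int_{(k/q)^{1/q}}^{(p/k)^{1/p}}\frac{z^{-q}}{1+z}\,dz.$$

For $k=q$, the lower limit is 1 and $z^{-q}\to1$ uniformly on the interval. Hence $J(q)=(1+o(1))\,q\ln(1/q)$. In the other direction, the integrand is at most $z^{-q}$ on $(0,1]$ and at most $1/z$ on $[1,\infty)$. Thus $J(k)\le(k/p)(1+\ln(1/k))$. This bound increases with $k$ on $(0,1)$, and $k\le q^p=(1+o(1))q$. Therefore $\max J=(1+o(1))\,q\ln(1/q)$. ∎

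## Appendix C
## Proof of Lemma 16

Consider all nonnegative matrices $\eta$ with unit column sums and $\eta R=R$. The vectors $\eta C'$ form a compact convex set. By the separation theorem, it suffices to find, for each $y\in\mathbb R^n$, such a matrix with $y\cdot\eta C'\ge y\cdot C$.

Let $\tau$, $\tau'$ and $\bar y$ be the step functions on $(0,S_n]$ that equal $C_g/R_g$, $C'_g/R_g$ and $y_g$ on $(S_{g-1},S_g]$. For each $i$,

$$\sum_{g\le i}C'_g=\sum_jC_j\frac{\min\{S_i,S_j\}}{S_j}\ge\sum_{j\le i}C_j,$$

with equality for $i=n$. Hence $\int_0^s\tau'\ge\int_0^s\tau$ for all $s$, with equality at $s=S_n$.

Partition $(0,S_n]$ into intervals $E_j$ of length $R_j$, arranged in nonincreasing order of $y_j$. Let $y^*$ equal $y_j$ on $E_j$, and let $\eta_{jg}=|E_j\cap(S_{g-1},S_g]|/R_g$. This matrix has unit column sums and satisfies $\eta R=R$. Further,

$$y\cdot\eta C'=\int y^*\tau'\ge\int y^*\tau\ge\int\bar y\,\tau=y\cdot C.$$

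The first inequality follows from summation by parts, since $y^*$ is nonincreasing. The second is the rearrangement inequality, since $\tau$ is nonincreasing. ∎

## Appendix D
## Proof of Theorem 7

We first construct a random process along which Lemma 12 is asymptotically tight. We then sample it at finitely many points. Finally, we realize the sampled process as the slope of a deterministic demand curve, by the classical device of nested rapid oscillations.

### A. A Tight Process

Consider a Markov process $(a_s,b_s)\in I\times\{0,1\}$, indexed by $s\ge1$. Initially $a_1=p$, which is interior to $I$, and $\Pr(b_1=1)=q$. The first coordinate follows $s\,da_s/ds=b_s-a_s$. The second flips from 1 to 0 at rate $p/s$, and from 0 to 1 at rate $q/s$. We stop the process, and all functions of $(s,a_s,b_s)$, when it reaches one of the *terminal states* $(a_+,1)$ and $(a_-,0)$. Before stopping, its infinitesimal generator $\mathcal L$ satisfies

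$$s\mathcal LF=s\,\partial_sF+(b-a)\,\partial_aF+|b-q|\,\big(F(s,a,1-b)-F(s,a,b)\big).$$

Define

$$M=s(b-q),\qquad N=s\Psi(a)-M\ell(a),$$

$$\pi(a,1)=q+k\Big(\frac a{1-a}\Big)^{p},\qquad\pi(a,0)=q-k\Big(\frac{1-a}a\Big)^{q}.$$

By (7), $\pi$ takes values in $[0,1]$, and $\pi=b=\ell(a)$ at both terminal states.

Substitution gives $\mathcal LM=0$, and then (13) gives $\mathcal LN=0$. Next, let $\Delta=\pi(a,1)-\pi(a,0)=ka^{p-1}(1-a)^{q-1}$. We have $(b-a)\partial_a\pi=(b-q)\Delta$, so $\mathcal L\pi=0$. Thus the stopped processes $M$, $N$ and $\pi$, which are bounded on bounded intervals, are martingales. Note that $\mathbb EM_s=0$ and $-qs\le M_s\le ps$.

Let

$$\kappa=p\pi(1-b)+q(1-\pi)b,\qquad H=s\big[p\pi(1-a)+q(1-\pi)a\big].$$

Since $sa_s$ is continuous with derivative $b_s$, and $\mathcal L\pi=0$, we have $\mathcal LH=\kappa$. Also, $\kappa=0$ at the terminal states. By Dynkin's formula, for every $\Lambda>1$,

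$$\mathbb EH_\Lambda=\mathbb EH_1+\Gamma(\Lambda),\qquad\Gamma(\Lambda):=\int_1^\Lambda\mathbb E\kappa_s\,ds.\tag{20}$$

*Lemma 17:* As $\Lambda\to\infty$, we have $\Gamma(\Lambda)\to\infty$ and $\mathbb E[M_\Lambda\pi_\Lambda]=\alpha\Gamma(\Lambda)+O(1)$.

*Proof:* The martingale $N+\alpha a_-M$ equals $s\gamma(a,b)$, where

$$\gamma=\Psi-(b-q)(\ell-\alpha a_-).$$

Clearly $\gamma(a_-,0)=0$. By the optimality condition (9), we also have $\gamma(a_+,1)=0$. Further, $\partial_a\gamma=(1-a-b)\ell'$ is bounded away from zero on $I$, and is negative for $b=1$ and positive for $b=0$. Hence $\gamma$ lies between two positive multiples of the distance to the terminal state, which is $a_+-a$ for $b=1$ and $a-a_-$ for $b=0$. The explicit formula for $\pi$ shows that the same is true of $\kappa$.

Since $\gamma$ vanishes after stopping, the martingale property gives $\mathbb E\gamma_s=\mathbb E\gamma_1/s$, with $\mathbb E\gamma_1>0$. Thus $\Gamma(\Lambda)$ is at least a positive multiple of $\ln\Lambda$.

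Next, $M\pi+N-\alpha H=s\,e(a,b)$, where

$$e=(b-q)(\pi-\ell)+\Psi-\alpha\big[p\pi(1-a)+q(1-\pi)a\big].$$

This function is smooth in $a\in I$ and vanishes at both terminal states. Hence $|e|$ is at most a constant times $\gamma$, and so $\mathbb E|\Lambda e_\Lambda|=O(1)$. Since $\mathbb EN_\Lambda$ is constant, (20) completes the proof. ■

### B. A Finite Certificate

By Lemma 17, we can fix $\Lambda$ with $\mathbb E[M_\Lambda\pi_\Lambda]>\alpha'(\Gamma(\Lambda)+1)$. Let $\xi\in\{0,1\}$ equal 1 with conditional probability $\pi_\Lambda$, given the path up to $\Lambda$. Since $\pi$ is a martingale, $\mathbb E\langle\xi-b_s\rangle=\mathbb E\kappa_s$ for $s\le\Lambda$. This is a continuous function of $s$, by bounded convergence.

Take equally spaced points $1=S_1<\dots<S_n=\Lambda$, and let $S_0=0$ and $R_g=S_g-S_{g-1}$. Define $\chi_0=0$, $\chi_g=b_{S_g}$ for $1\le g<n$, and $\chi_n=\xi$. Let $Z_g=\mathbb E[M_\Lambda\mid\chi_1,\dots,\chi_g]$. Then $Z$ is a martingale with

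$$Z_0=0,\qquad-qS_g\le Z_g\le pS_g.\tag{21}$$

Indeed, $Z_g$ is also the conditional expectation of $M_{S_g}$. Further, $\mathbb E[Z_n\xi]=\mathbb E[M_\Lambda\pi_\Lambda]$.

As $n\to\infty$, the sum $\sum_gR_g\mathbb E\langle\xi-\chi_{g-1}\rangle$ tends to $p\,\mathbb E\xi+\Gamma(\Lambda)\le1+\Gamma(\Lambda)$. We can therefore fix $n$ and $\epsilon>0$ such that

$$\mathbb E[Z_n\xi]>\alpha'\sum_{g=1}^nR_g\,\mathbb E\langle\xi-\chi_{g-1}\rangle+\epsilon.\tag{22}$$

### C. The Demand Curve

We realize $\chi_1,\dots,\chi_n$ as step functions on $[0,1]$, with the same joint law under Lebesgue measure. Suppose that $\chi_1,\dots,\chi_{g-1}$ have been realized and are constant on each of $L_{g-1}$ intervals that partition $[0,1]$, where $L_0=1$. Choose $C_g>0$ so small that

$$\beta'C_gL_{g-1}\le\epsilon/n,\tag{23}$$

and, if $g>1$, $C_g/R_g\le C_{g-1}/R_{g-1}$. Cut these intervals into finitely many pieces of length at most $C_g/(4S_g)$. Split each piece into two subintervals, on which $\chi_g=0$ and $\chi_g=1$, in proportion to the conditional law of $\chi_g$ given $\chi_1,\dots,\chi_{g-1}$.

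Each $Z_g$ is now a step function. Let $f_g(x)=\int_0^xZ_g$ and $f=f_n$. The difference $Z_g-Z_{g-1}$ has integral zero on each piece of stage $g$, and its absolute value is at most $S_g$. Hence $|f_g-f_{g-1}|\le C_g/4$. Together with (21), this gives, for every $0\le g\le n$ and $h\ge0$,

$$-qS_gh-\tfrac12\sum_{j>g}C_j\le f(x+h)-f(x)\le pS_gh+\tfrac12\sum_{j>g}C_j.$$

Let $\omega(h)=\sum_g\min\{C_g,R_gh\}$. Since $C_g/R_g$ is nonincreasing, optimizing each side over $g$ yields

$$-\tfrac12\omega(2qh)\le f(x+h)-f(x)\le\tfrac12\omega(2ph).\tag{24}$$

For a positive integer $m$, let $T=m+1$. Give generator $g$ the range $[0,mC_g]$ and the ramping rates $pR_g$ and $qR_g$. Put $\omega_m(h)=m\,\omega(h/m)$, and let $\mathcal D$ be defined by

$$0\le D(t)\le m\sum_gC_g,\qquad-\tfrac12\omega_m(2qh)\le D(t+h)-D(t)\le\tfrac12\omega_m(2ph).$$

This set has the required form and satisfies (4). If $D$ and $D'$ agree up to time $t_0$, then the concavity of $\omega_m$ gives

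$$D(t_1)-D'(t_2)\le\tfrac12\omega_m(2p(t_1-t_0))+\tfrac12\omega_m(2q(t_2-t_0))\le\omega_m\big(p(t_1-t_0)+q(t_2-t_0)\big),$$

which is (5). By (24) and $f(0)=0$, the set $\mathcal D$ contains the sequence

$$D(t)=m\Big(\tfrac12\sum_gC_g+f\big((t-1)/m\big)\Big).$$

Suppose that, for every $m$, some $(\alpha',\beta')$-enlargement can serve this sequence. Interpolate the values $(P_g(t)-P_g(1))/m$ linearly between the points $(t-1)/m$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to Lipschitz functions $y_g$ on $[0,1]$ with

$$\sum_gy_g=f,\qquad\max y_g-\min y_g\le\beta'C_g,\qquad-\alpha'qR_g\le y'_g\le\alpha'pR_g\ \text{ a.e.}$$

The function $\chi_{g-1}$ is the indicator of a union of at most $L_{g-1}$ intervals. Hence $\int y'_g\chi_{g-1}\le L_{g-1}\beta'C_g\le\epsilon/n$ by (23). Therefore,

$$\mathbb E[Z_n\xi]=\int_0^1f'\xi=\sum_g\Big(\int_0^1y'_g(\xi-\chi_{g-1})+\int_0^1y'_g\chi_{g-1}\Big)\le\alpha'\sum_gR_g\,\mathbb E\langle\xi-\chi_{g-1}\rangle+\epsilon.$$

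This contradicts (22). Thus, for some $m$, the fleet passes the test while no $(\alpha',\beta')$-enlargement is safe. ∎
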